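\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\calU}{\mathcal U}
\newcommand{\calI}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\us}{\underline{s}}
\newcommand{\ua}{\underline{a}}

\begin{document}
\title{Long-Run Mean Field Asymptotics of Markov Decision Teams Without a Global Attractor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a team of $N$ players, with finitely many states and actions, who meet in random groups of fixed size. The states and actions in a group determine its gain and the law of its joint transition. A planner who observes the states maximizes the long-run average gain. We analyze the optimum as $N\to\infty$, with no assumption on the attractors of the mean field differential equation. The candidate limit is the best average gain of a \emph{sustainable} trajectory of this equation, a notion that we define in deterministic terms. Under an irreducibility assumption, this value is an asymptotic upper bound. If the actions also affect the motion in every direction, the same value computed with slightly less reliable actions is an asymptotic lower bound. It follows that, with at least three actions per state, the optimum converges to the candidate for Lebesgue-almost every transition kernel and gain that do not depend on the population profile. An example shows that exceptional models exist, and that the optimum of the differential equation itself is the wrong limit on an open set of models.
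\end{abstract}

\section{Introduction}

Consider a large population whose members meet in small random groups. Every member has an internal state, such as an energy level or a backlog, and takes an action when it meets others. The states and actions in the group fix a gain and the law of the next states. The members form a team, and want the total gain per unit of time to be as large as possible in the long run.

Tembine, Le Boudec, El-Azouzi and Altman \cite{TLEA} introduced this model. For a fixed discount rate, and strategies that depend only on a player's own state, they showed that payoffs converge as the number $N$ of players grows. The limit is driven by an ordinary differential equation (ODE). They treat the stationary regime when the ODE has a global attractor, and they point out that the best strategy in their class need not be globally optimal. This leaves open the basic question about the team: how much can a large population earn in the long run?

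The natural guess is the optimal average gain of the controlled ODE, and it is wrong. A finite population leaves any operating point after an exponentially long time, and it may need an exponentially long time to come back. What matters is which time is longer, and the team influences both. Feedback can resist harmful fluctuations and encourage helpful ones, but an attempt to provoke one fluctuation may expose the population to another. Moreover, the optimal feedback changes with $N$, and nothing bounds the number of attractors that it creates. So it is not even clear that the optimum has a limit.

In this paper we identify the trajectories of the ODE near which a finite population can be kept for almost all the time, up to an arbitrarily small change in the reliability of the actions. This requires an irreducibility assumption and a nondegeneracy assumption on the control. It requires no stability, contraction, monotonicity or reversibility, and no finiteness of the set of attractors. For almost every model with at least three actions per state, in which players interact only through their meetings, we deduce that the optimum converges and we give its limit (Theorem~\ref{thm:limit}).

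\subsection{Related Work}

The uncontrolled model and its stationary regime are studied in \cite{BL}. Convergence of optimal values over a finite horizon is proved in \cite{GGL}. Average-reward mean field control has been treated under ergodicity or structural conditions \cite{Bau,BK}, and ergodic games under monotonicity \cite{TZ}. For restless bandits, the global attractor assumption of \cite{WW} was removed in \cite{HXCW}. There the arms move independently given their actions, and the limit is the value of the deterministic relaxation. Section~\ref{sec:ex} shows that this fails for interacting players.

For fixed dynamics with finitely many recurrent classes, the stationary law is described by Freidlin--Wentzell theory \cite{FW}; see \cite{BS,YS} for mean field models. The selection of one of finitely many equilibria of a diffusion by a small costly control is analyzed in \cite{ABB}, and the prevention of a single exit in \cite{DM}. We know of no earlier limit theorem for the long-run optimum of interacting populations that leaves the dynamics unrestricted.

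Several tools are borrowed. Heights of passes, and the requirement that a pass can be crossed back at the same height, come from simulated annealing \cite{Haj}. Balancing flows across cuts at exponential order is the max-balancing of \cite{SS}. Building a feedback from an inf-convolution follows \cite{CLSS}. The use of a monotone family of control ranges, to confine degeneracies to countably many parameters, is familiar from \cite{CK}.

\subsection{Structure}

Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} solves a random access example, and Section~\ref{sec:concl} concludes. The proofs of the main results are in the Appendix.

\section{Model description}\label{sec:model}

\subsection{Markov Process With $N$ Players}

We use the model of \cite{TLEA} with one type of player and a fixed group size $k$. A bounded random size is covered by letting some participants be passive.

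$\bullet$ Each player has a state in a finite set $\calS$, with $|\calS|\ge2$. In state $s$ it has a finite set $\calA_s$ of actions.

$\bullet$ Slot $n$ takes place at time $n/N$. The \emph{profile} $M_n$ is the empirical distribution of the states. It lies in the finite subset $\Delta_N$ of the simplex $\Delta$.

$\bullet$ In each slot a planner, who knows the past and the current states, assigns an action to every player, possibly at random. A rule for doing so is a \emph{policy}.

$\bullet$ An ordered list of $k$ distinct players is then drawn uniformly. If their states are $\us$, their actions are $\ua$ and the profile is $m$, the team gains $g(\us,\ua,m)$, and the states become $\us'$ with probability $L(\us'|\us,\ua,m)$. Both $g$ and $L$ are Lipschitz in $m$.

\subsection{Payoffs}

Let $R^N$ be the largest long-run average expected gain per slot, over all policies. It is also the gain per player and per unit of time. This is the value of a finite Markov decision process on $\Delta_N$. Under H1 below, every stationary policy makes the profile an irreducible chain. Hence $R^N$ does not depend on the initial state, the average-reward optimality equation has a solution, and some stationary policy is optimal \cite[Section 8.4]{Put}. Here a stationary policy may depend on the profile.

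\subsection{The Controlled ODE}

Let $\calU$ be the set of \emph{rules} $u=(u(a|s))$, which give a distribution on actions for each state. For an \emph{event} $e=(\us,\us')$ put
\[
\zeta_e=\sum_{i=1}^k(\delta_{s'_i}-\delta_{s_i}),\qquad
p_e(m,u)=\sum_{\ua}L(\us'|\us,\ua,m)\prod_{i=1}^k m_{s_i}u(a_i|s_i).
\]
The drift and the mean gain are
\[
f(m,u)=\sum_e p_e(m,u)\zeta_e,\qquad
r(m,u)=\sum_{\us,\ua}g(\us,\ua,m)\prod_{i=1}^k m_{s_i}u(a_i|s_i).
\]
Suppose the assigned actions have frequencies $u$, or are drawn independently from $u$. Then $e$ has probability $p_e(m,u)+O(1/N)$, and at most $(1+C/N)p_e(m,u)$. It moves the profile by $\zeta_e/N$.

A \emph{control} is a probability measure $\nu$ on $\calU$. The planner applies it by drawing a common rule from $\nu$. We extend $p_e$, $f$ and $r$ linearly to controls. A \emph{trajectory} is a solution on $[0,\infty)$ of
\begin{equation}\label{eq:ode}
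\dot m(t)=f(m(t),\nu_t)
\end{equation}
together with its measurable control. Its \emph{average gain} is
\[
\limsup_{T\to\infty}\frac1T\int_0^T r(m(t),\nu_t)\,dt .
\]

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

Velocities, gradients and the vectors $P$ below lie in the tangent space of $\Delta$.

\begin{description}
\item[H1] Whether $L(\us'|\us,\ua,m)$ is positive depends only on $(\us,\us')$. It is positive whenever $s'_i=s_i$ for all $i\ge2$.
\item[H2] For every interior $m$ and every $P\ne0$, neither $\ip{P}{f(m,u)}$ nor $\sum_e p_e(m,u)e^{\ip{P}{\zeta_e}}$ is constant in $u$.
\end{description}

H1 lets any single player change state by chance. H2 says that the actions have some effect in every direction. The effect may be arbitrarily weak, so H2 is far from controllability of (\ref{eq:ode}).

Under H1 the drift points inward near the boundary. Fix any $\kappa>0$ such that $f_s(m,u)>0$ for all $u$ whenever $m_s\le2\kappa$, and put
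\[
K=\{m\in\Delta:\ m_s\ge\kappa\text{ for all }s\}.
\]
After a bounded time, all coordinates of a trajectory stay at least $2\kappa$.

We also need a family of models with less reliable actions. Let $\nu^0$ be the uniform law on $\calU$. Let $\bar L$ and $\bar g$ be the kernel and gain obtained by drawing $u$ from $\nu^0$ and then drawing the actions from $u$. For $0<\alpha\le1$, the \emph{$\alpha$-model} has kernel $\alpha L+(1-\alpha)\bar L$ and gain $\alpha g+(1-\alpha)\bar g$. In it, a group obeys the planner with probability $\alpha$. It inherits H1 and H2, and we use the same $\kappa$ for it. Its quantities carry the subscript $\alpha$.

\subsection{Sustainable Trajectories}

The planner can make a fluctuation less likely or more likely. This gives two Hamiltonians,
\[
H^-(m,P)=\min_{u}\log\sum_e p_e(m,u)e^{\ip{P}{\zeta_e}},\qquad
H^+(m,P)=\max_{u}\log\sum_e p_e(m,u)e^{\ip{P}{\zeta_e}}.
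\]
The cost of a Lipschitz path $\gamma$, when the planner encourages it, is
\[
\cost(\gamma)=\int\Lambda(\gamma,\dot\gamma)\,dt,\qquad
\Lambda(m,v)=\sup_P\{\ip Pv-H^+(m,P)\}.
\]

Let $B$ be a continuous function on $\Delta$ that is locally Lipschitz in the interior.

$\bullet$ $B$ is \emph{defensible} if $H^-(m,\nabla\varphi(m))\le0$ whenever $\varphi$ is $C^1$ and $B-\varphi$ has a local minimum at an interior point $m$.

$\bullet$ The \emph{height} $h(x,y)$ is the infimum, over continuous paths from $x$ to $y$ in $\Delta$, of the maximum of $B$ on the path. For sets, $h(F,F')=\inf_{x\in F,\,y\in F'}h(x,y)$.

$\bullet$ A \emph{climb of level $\lambda$} is a Lipschitz path $\gamma:[0,T]\to\Delta$, with $T\ge1$, such that
\[
B(\gamma(t))+\cost(\gamma|_{[t,T]})\le\lambda\qquad\text{for all }t\in[0,T].
\]

\begin{defn}\label{def:sust}
A trajectory is \emph{sustainable} if some defensible $B\ge0$ vanishes along it and has the following \emph{return property}. Whenever $K$ is the union of two nonempty closed sets $F$ and $F'$, and $F'$ contains a point of the trajectory, then for every $\lambda>h(F,F')$ a climb of level $\lambda$ leads from $F$ to $F'$.

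We write $R^*$ for the supremum of the average gains of sustainable trajectories.
\end{defn}

The definition does not involve $N$. To interpret it, think of $e^{-NB(m)}$ as the fraction of time that the population may spend near $m$. Defensibility lets the planner hold the probability of a rise of $B$ by $b$ down to $e^{-Nb}$. The population then leaks from $F'$ to $F$ with frequency at most $e^{-Nh(F,F')}$. A climb of level $\lambda$ can be completed with frequency $e^{-N\lambda}$ without visiting any of its points too often. So the return property says that every leak can be carried back.

\subsection{Convergence results}

Functions of this kind arise from every sequence of stationary policies, however irregular.

\begin{prop}\label{prop:nec}
Assume H1. For infinitely many $N$, let $\varpi^N$ be the invariant law of the profile under some stationary policy. Along a subsequence, $-\frac1N\log\varpi^N$ converges uniformly to a defensible function $B\ge0$. This function has the return property for every cover of $K$ by two nonempty closed sets. In particular, every trajectory in $\{B=0\}$ is sustainable.
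\end{prop}

The main step is the converse, which is part (b) of the next theorem. One function $B$ yields policies for \emph{all} large $N$, at the price of an arbitrarily small amount of reliability.

\begin{thm}[Bounds]\label{thm:bounds}
Assume H1.

(a) $\limsup_N R^N\le R^*$. This remains true if the $N$-player system uses a kernel and a gain that converge uniformly to $L$ and $g$.

(b) If H2 also holds, then $\liminf_N R^N\ge R^*_\alpha$ for every $\alpha<1$. This bound is achieved by policies that give all players the same rule in each slot.
\end{thm}

The two bounds almost always meet.

\begin{thm}[Long-run mean field limit]\label{thm:limit}
(a) Under H1 and H2, $R^N_\alpha\to R^*_\alpha$ for all $\alpha\in(0,1]$ outside a countable set.

(b) Fix $k$, $\calS$ and action sets with $\sum_s(|\calA_s|-1)\ge2|\calS|-1$, for instance three actions in each state. For Lebesgue-almost every pair $(L,g)$ that does not depend on $m$,
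\[
\lim_{N\to\infty}R^N=R^*.
\]
\end{thm}

\subsection{Case with Global Attractor}

Suppose that every point of a trajectory can be approached arbitrarily closely, from every profile, by solutions of (\ref{eq:ode}). Then the trajectory is sustainable with $B\equiv0$. Indeed, $H^-(m,0)=0$. To obtain a climb from $F$, follow any control for one unit of time, steer close to the given point of $F'$, and finish with a short slow segment. The cost is arbitrarily small.

In particular, a rest point that is a global attractor for some rule, as in \cite{TLEA}, is sustainable. If trajectories of this kind approach the optimum of the ODE, then $R^*$ equals that optimum. In general it can be smaller.

\section{Illustrating example}\label{sec:ex}

\subsection{Random access with imitation}

Terminals are idle (state 0) or active (state 1), and meet in groups of three. The team gains $1$ when exactly one of the three is active. Writing $m$ for the active fraction, the mean gain is $r(m)=3m(1-m)^2$. Its maximum is $r(1/3)=4/9$.

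Only the first terminal of the group may switch, and it tends to imitate the other two. If it is active, it switches with probability $19/40$ when both are idle, and $3/40$ otherwise. If it is idle, it switches with probability $19\theta/40$ when both are active, and $3\theta/40$ otherwise, where $\theta\in\{1/2,2\}$ is its action. H1 and H2 hold. In the $\alpha$-model the planner chooses the mean of $\theta$ between
\[
\theta_-=\tfrac54-\tfrac34\alpha\qquad\text{and}\qquad\theta_+=\tfrac54+\tfrac34\alpha .
\]
The drift has the sign of $\theta-\chi(m)$, where
\[
\chi(m)=\frac{m\,(3+16(1-m)^2)}{(1-m)(3+16m^2)}
=1+\frac{(1-2m)(16m(1-m)-3)}{(1-m)(3+16m^2)}.
\]
Thus $\chi-1$ changes sign at $1/4$, $1/2$ and $3/4$. Also $\chi(1-m)=1/\chi(m)$, and $\chi<5/4$ on $[0,3/4]$. The function $U_1(m)=\int_{1/4}^m\log\chi$ is nonnegative and vanishes only at $1/4$ and $3/4$. Put $U(m)=U_1(m)-m\log\theta_-$.

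\subsection{Computation of the limit}

Under a stationary policy the profile is a birth and death chain. Away from the boundary, the ratio of consecutive invariant probabilities is $(1+o(1))\theta/\chi$. So every limit $B$ in Proposition~\ref{prop:nec} satisfies $B'\le U'$, and
\begin{equation}\label{eq:record}
B(y)=0\quad\Longrightarrow\quad U(y)\le U(x)\ \text{ for all }x\ge y.
\end{equation}

Take $\alpha$ slightly larger than $1/3$, so that $\epsilon=-\log\theta_-$ is small and positive. Then $U$ is strictly increasing on $[1/4,1/2]$, and
\[
U(1/4)=\epsilon/4<\min_{[1/2,1]}U\le3\epsilon/4<U(1/3).
\]
Let $y^*\in(1/4,1/3)$ solve $U(y^*)=\min_{[1/2,1]}U$. By (\ref{eq:record}), $B$ has no zero in $(y^*,1/2]$, so $\limsup R^N_\alpha\le r(y^*)$. Conversely, let $1/4<y<y^*$, and use $\theta_+$ below $y$ and $\theta_-$ above it. The resulting $B$ vanishes only at $y$. Hence
\[
\lim_N R^N_\alpha=R^*_\alpha=r(y^*),\qquad \tfrac{27}{64}<r(y^*)<\tfrac49 .
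\]
The identification with $R^*_\alpha$ follows from Theorem~\ref{thm:bounds} and the continuity of $y^*$ in $\alpha$. The team stops where the barrier against congestion equals the barrier against recovery.

$\bullet$ \emph{No initial condition makes the ODE give this value.} If (\ref{eq:ode}) can reach $[0,1/2]$, it can be steered to $1/3$ and its optimum is $4/9$. Otherwise its optimum is at most $r(1/2)=3/8$.

$\bullet$ \emph{The gap is robust.} The profile $1/3$ is held at rest by $\theta=91/86\in(\theta_-,\theta_+)$. So in all nearby models the ODE can still earn nearly $4/9$. By the second sentence of Theorem~\ref{thm:bounds}(a), $\limsup R^N$ in those models exceeds $r(y^*)$ by arbitrarily little.

$\bullet$ \emph{Fixed rules are not optimal.} For constant $\theta$, the invariant law concentrates on the minimizers of $U_1(m)-m\log\theta$. These lie outside $(1/4,3/4)$. So the strategies of \cite{TLEA} earn at most $r(1/4)=27/64$ in the limit.

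\subsection{An exceptional parameter}

Let $\alpha=1/3$, so that $\theta_-=1$. Proposition~\ref{prop:nec}, applied to $\theta\equiv1$, shows that resting at $1/4$ is sustainable. Hence $R^*_{1/3}\ge27/64$.

The invariant law for $\theta\equiv1$ is symmetric about $1/2$. Every other invariant law has a nondecreasing density with respect to it, and so gives mass at least $1/2$ to $[1/2,1]$. By (\ref{eq:record}) the mass concentrates on $\{1/4\}\cup[3/4,1]$. Therefore $\limsup R^N_{1/3}\le\frac12(\frac{27}{64}+\frac9{64})<R^*_{1/3}$. The exceptional set in Theorem~\ref{thm:limit}(a) can thus be nonempty.

\section{Concluding remarks}\label{sec:concl}

For the models covered by Theorem~\ref{thm:limit}, the long-run team problem has a deterministic limit. It is the control problem for the ODE, restricted to sustainable trajectories. The restriction involves the exponential moments of the jumps, so it uses more than the drift. Our policies need to observe the profile. We have not determined what a team can earn when its members see only their own meetings, nor whether $R^N$ converges for every exceptional model.

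\section*{Appendix}

Constants $c,C>0$ do not depend on $N$ or on the policy. We interpolate the profile linearly in time, so its speed is at most $C$. An \emph{interior compact} is a compact subset of the interior of $\Delta$, and $m^\circ$ is the barycenter. H1 is assumed throughout.

\subsection*{Preliminary estimates}

The minimax theorem and the duality between entropy and exponential moments give
\begin{equation}\label{eq:dual}
\Lambda(m,v)=\min\Big\{\sum_eJ_e\log\frac{J_e}{p_e(m,\nu)}:\ \sum_eJ_e\zeta_e=v\Big\},
\end{equation}
where $\nu$ is a control and $J$ is a probability on events. In particular, by measurable selection, paths of zero cost solve (\ref{eq:ode}).

\begin{lem}\label{lem:basic}
Statements (i)--(iii) hold under every policy, for large $N$.

(i) Let $x,y\in\Delta_N$ with $|x-y|\le\delta\le2$. The profile goes from $x$ to $y$ in $N\|x-y\|_1/2$ slots with probability at least $e^{-CN\delta\log(4/\delta)}$. On an interior compact the bound is $e^{-CN\delta}$.

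(ii) Put $d(m)=\sum_s(2\kappa-m_s)^+$. Then $\E\exp(c\sum_{l<n}d(M_l))\le e^{CN+Cn/N}$. In particular, $K$ is avoided for $n$ slots with probability at most $e^{CN-cn}$.

(iii) If $b<\cost(\gamma)$, there is $\delta>0$ such that the profile stays within $\delta$ of $\gamma$ with probability at most $e^{-Nb}$, from any initial point.

(iv) Let $\gamma$ have duration $T$ and finite cost, and let $x_N,y_N\in\Delta_N$ tend to its endpoints. Some policy leads from $x_N$ to $y_N$, within time $T+o(1)$, with probability at least $e^{-N(\cost(\gamma)+o(1))}$.
\end{lem}

\begin{proof}
(i) Move players one at a time from states in excess to states in deficit. A prescribed move out of $s$ has probability at least $cm_s$. So $j$ such moves have probability at least $(c/N)^jj!$, and at least $c^j$ on an interior compact.

(ii) Let $V(m)=\sum_s((2\kappa-m_s)^+)^2$. Then $\ip{\nabla V}{f}\le-cd$ and $|\nabla V|\le Cd$. For a small fixed $a>0$, one slot therefore multiplies the conditional expectation of $e^{aNV}$ by at most $e^{-cd+C/N}$. Since $V$ is bounded, the first claim follows. The second holds because $d>\kappa$ outside $K$.

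(iii) Choose a step function $P_t$ with $\int(\ip{P_t}{\dot\gamma}-H^+(\gamma,P_t))\,dt>b$. Apply Markov's inequality to the supermartingale
\[
\exp\sum_{l<n}\big(N\ip{P_{l/N}}{M_{l+1}-M_l}-H^+(M_l,P_{l/N})-o(1)\big).
\]

(iv) Put $m^\delta=(1-\delta)m+\delta m^\circ$. We have $p_e(m^\delta,u)\ge(1-C\delta)p_e(m,u)$. Also $H^+\ge-C$, because nothing moves with probability at least $c$. Hence $H^+(m^\delta,P)\ge(1-\delta)H^+(m,P)-C\delta$, and so $\cost(\gamma^\delta)\le\cost(\gamma)+C\delta T$. By (i) and a diagonal argument, it suffices to follow a path in the interior within an arbitrarily thin tube.

Select measurable minimizers $(\nu_t,J_t)$ in (\ref{eq:dual}), and apply the average of $\nu_t$ over each slot. Let $\mathbb Q$ be the law under which events are instead drawn independently from the slot averages of $J_t$, until the tube is left. The event $A$ of staying in the tube has $\mathbb Q(A)\to1$. By convexity, the relative entropy $D$ of $\mathbb Q$ with respect to the true law $\mathbb P$ is at most $N(\cost(\gamma)+O(\text{tube radius})+o(1))$. Finally, $\log\mathbb P(A)\ge-(D+\log2)/\mathbb Q(A)$.
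\end{proof}

\begin{lem}\label{lem:def}
Let $\Phi$ be continuous on $\Delta$ and locally Lipschitz in the interior.

(i) If $\Phi$ is defensible, then for all $\eta,T>0$ and large $N$ some policy satisfies
\[
\E_x\max_{n\le NT}e^{N(\Phi(M_n)-\Phi(x))}\le e^{N\eta}\qquad\text{for all }x\in\Delta_N.
\]

(ii) Suppose that for every $\eta>0$ there are arbitrarily large $N$, and policies, with $\E_xe^{N(\Phi(M_n)-\Phi(x))}\le e^{N\eta}$ for all $x$ and all $n\le N$. Then $\Phi$ is defensible.

(iii) If $B$ is defensible, so is $h(x_0,\cdot)$ for every $x_0$. On convex interior compacts its Lipschitz constant is at most that of $B$.
\end{lem}

\begin{proof}
(i) Take $\delta$ small, then $\delta'$ much smaller, and put
\[
W(m)=\min_{w\in\Delta}\{\Phi(w)+|m^\delta-w|^2/2\delta'\}.
\]
Then $W$ is uniformly close to $\Phi$. A minimizer $w$ is within $C\sqrt{\delta'}$ of $m^\delta$. So it is interior, and $p_e(m,u)\le(1+C\delta)p_e(w,u)$. Let $P=(m^\delta-w)/\delta'$. Defensibility at $w$ gives a rule $u$ with $\sum_ep_e(w,u)e^{\ip P{\zeta_e}}\le1$. Use this rule at $m$. Keeping the same $w$ shows that
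\[
N\big(W(m+\zeta_e/N)-W(m)\big)\le(1-\delta)\ip P{\zeta_e}+C/(\delta'N).
\]
By Jensen's inequality, one slot multiplies the expectation of $e^{NW}$ by at most $1+C\delta+o(1)$. Bound the maximum over $n$ by the sum.

(ii) Suppose that $\Phi-\varphi$ has an interior local minimum at $m$, with $H^-(m,\nabla\varphi(m))>0$. Near $m$, under every policy, one slot multiplies the expectation of $e^{N\varphi}$ by at least $e^c$. Start at $x_N\to m$ and take $n=\lfloor\delta N\rfloor$, with $\delta$ so small that the profile cannot leave this neighborhood. Then $\E e^{N(\Phi(M_n)-\Phi(x_N))}\ge e^{c\delta N-o(N)}$, a contradiction.

(iii) We have $h(x_0,x)\ge B(x)$. So, along any path from $x$ to $y$,
\[
h(x_0,y)-h(x_0,x)\le\max_{\text{path}}B-B(x).
\]
Straight paths give the continuity and the Lipschitz bound. Applied to the path of the profile, this inequality and (i) for $B$ give the hypothesis of (ii) for $h(x_0,\cdot)$.
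\end{proof}

\subsection*{Proof of Proposition \ref{prop:nec}}

Write $\varpi=\varpi^N$. Invariance gives $\varpi(x)\mathbb P_x(M_n=y)\le\varpi(y)$. By Lemma~\ref{lem:basic}(i), the functions $-\frac1N\log\varpi$ are bounded, equicontinuous, and uniformly Lipschitz on interior compacts. This gives a subsequential limit $B\ge0$. The same inequality gives $\E_x[\varpi(x)/\varpi(M_n)]\le|\Delta_N|$, which is polynomial in $N$. So $B$ is defensible by Lemma~\ref{lem:def}(ii).

Now let $K=F\cup F'$ and $\lambda>h(F,F')$. Take a path from $F$ to $F'$ on which $B<\lambda$. Approximate it by a lattice path of single-player moves, with distinct endpoints $x_N,y_N\in K$. All points of the lattice path have $\varpi\ge e^{-N\lambda}$. Partition $K\cap\Delta_N$ into $F_N\ni x_N$ and $F'_N\ni y_N$, putting any other point in $F_N$ exactly when it lies in $F$.

Observe the stationary chain at random slots, with independent gaps equal to $N+l$ with probability $2^{-l-1}$, $l\ge0$. The observations $(Y_i)_{i\in\mathbb Z}$ form a stationary Markov chain with marginal $\varpi$. An \emph{excursion} is the stretch between two successive observations that lie in $K$. Let $\phi_N$ be the probability that an excursion starts at index $0$ and goes from $F_N$ to $F'_N$. By stationarity, the opposite crossing has the same probability.

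Long excursions are negligible. A visit outside $K$ keeps $d\ge\kappa/2$ for $cN$ slots. So Lemma~\ref{lem:basic}(ii), applied conditionally on the gaps, bounds the probability of an excursion with $j$ gaps by $e^{CN-cjN}$. The gaps have geometric tails. Hence there is $T_1$ such that excursions lasting longer than time $T_1$ have total probability at most $e^{-N(\lambda+1)}$, even when each is weighted by its number of gaps.

We claim that
\begin{equation}\label{eq:flux}
\phi_N\ge e^{-N\lambda-o(N)}.
\end{equation}
Let $q(z)$ be the probability, given $Y_0=z$, that the first of $Y_1,Y_2,\dots$ to lie in $K$ lies in $F_N$. If $q(x_N)\le1/2$ or $q(y_N)\ge1/2$, then (\ref{eq:flux}) is immediate. Otherwise $q$ crosses $1/2$ along the lattice path. For neighbors $z,z'$, inserting one move at the start of a gap shows that $q(z)\ge cq(z')/N$, and likewise for $1-q$. So some $z$ on the path has $q(z)\ge c/N$ and $1-q(z)\ge c/N$. Given $Y_0=z$ and the past, the excursion in progress then changes side with probability at least $c/N$. Thus crossing excursions, weighted by their number of gaps, have probability at least $ce^{-N\lambda}/N$. Discarding the long ones proves (\ref{eq:flux}).

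There are $O(N)$ possible durations up to $T_1$. So, along a subsequence, there are $n_N$ with $n_N/N\to T\in[1,T_1]$ and
\begin{equation}\label{eq:cross}
\mathbb P_\varpi(M_0\in F_N,\ M_{n_N}\in F'_N)\ge e^{-N\lambda-o(N)}.
\end{equation}
The paths from $F$ to $F'$ with duration $T$ and speed at most $C$ form a compact set. Suppose none is a climb of level $\lambda$. Then each has a time $t$ with $B(\gamma(t))+\cost(\gamma|_{[t,T]})>\lambda$. By stationarity at time $t$ and Lemma~\ref{lem:basic}(iii), some neighborhood of $\gamma$ has probability at most $e^{-N\lambda'}$, with $\lambda'>\lambda$. Finitely many such neighborhoods cover the compact set, and for large $N$ they cover the event in (\ref{eq:cross}). This is a contradiction. \qed

\subsection*{Proof of Theorem \ref{thm:bounds}(a)}

Take optimal stationary policies, along a subsequence on which $R^N$ tends to its upper limit $\bar R$ and Proposition~\ref{prop:nec} applies. Start from $\varpi^N$, and let $u^N_t$ be the action frequencies at time $t$. The pairs formed by the path of the profile and the measure $\delta_{u^N_t}\,dt$ take values in a compact space. Pass to a limit in law.

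The martingale part of the profile vanishes, so the limit is a random trajectory. It lies in $\{B=0\}$ at all rational times, hence at all times. Its expected gain over $[0,T]$ is $T\bar R$. By Fatou's lemma, its expected average gain is at least $\bar R$. So some trajectory in $\{B=0\}$ has average gain at least $\bar R$, and it is sustainable.

This proof and that of Proposition~\ref{prop:nec} rely on Lemmas~\ref{lem:basic}(i)--(iii) and \ref{lem:def}(ii). These use only the lower bound on single moves and the uniform convergence of the event probabilities. Both persist when the kernel converges uniformly to $L$, even if its support is larger. This proves the second sentence. \qed

\subsection*{Proof of Theorem \ref{thm:bounds}(b)}

Fix $\alpha<1$ and a trajectory that is sustainable in the $\alpha$-model, with function $B$ and average gain $\bar R$. We work in the original model, where the control $\alpha\nu+(1-\alpha)\nu^0$ reproduces the control $\nu$ of the $\alpha$-model. Fix $\tau\in(0,1)$ so small that no coordinate can change by more than $\kappa/8$ in time $2\tau$.

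We shall cut $K$ into small cells. An error in the exponents comparable to the cell diameter would be fatal, since errors add up over the cells. The next lemma uses the spare control to make the position within a cell irrelevant at exponential order.

\begin{lem}\label{lem:spare}
For every sufficiently small $\rho>0$ the following hold.

(i) Let $x_0\in\Delta$ and $\eta>0$, and let $N$ be large. If all coordinates of $x\in\Delta_N$ are at least $\kappa/2$, and $|x-y|\le3\rho$, then some policy gives
\[
\E_x\exp\big(N[h(x_0,M_{\lfloor\tau N\rfloor})-h(x_0,y)]\big)\le e^{N\eta}.
\]

(ii) Let $\gamma$ start at $y\in K$, with duration at least $1$ and $\cost_\alpha(\gamma)<\infty$. Let $|x-y|\le\rho$, and put
\[
\tilde\gamma(t)=\gamma(t)+(1-t/\tau)^+(x-y).
\]
The part $[0,\tau]$ of $\tilde\gamma$ can be slowed down, by a factor at most $2$, so that the cost of every piece of $\tilde\gamma$ is at most the $\alpha$-cost of the corresponding piece of $\gamma$.
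\end{lem}

\begin{proof}
Everything takes place in a fixed interior compact. Let $\psi(u)=\sum_ep_e(m,u)e^{\ip P{\zeta_e}}$, and let $\bar\psi$ be its mean under $\nu^0$. Then $e^{H^-_\alpha}=\alpha\min\psi+(1-\alpha)\bar\psi$, and similarly for $H^+_\alpha$. In polar coordinates, $(\psi-1)/|P|$ extends continuously to $|P|=0$, with value $\ip{P/|P|}{f}$. By H2 and compactness, $\bar\psi-\min\psi$ and $\max\psi-\bar\psi$ are at least $c|P|$ for bounded $P$. Changing $m$ to $m'$ changes $\psi$ by $O(|m-m'||P|)$. So for every $P_0$ there is $c_1>0$ such that
\begin{equation}\label{eq:gain}
H^-(m',P)\le H^-_\alpha(m,P)-c_1|P|,\qquad H^+(m',P)\ge H^+_\alpha(m,P)+c_1|P|
\end{equation}
whenever $|P|\le P_0$ and $|m-m'|\le c_1$.

(i) By Lemma~\ref{lem:def}(iii), $\Phi=h(x_0,\cdot)$ is defensible in the $\alpha$-model. Its Lipschitz constant on our compact is bounded by some $P_0$ that does not depend on $x_0$. Let $\rho_n=3\rho(1-n/\lfloor\tau N\rfloor)$ and
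\[
W_n(m)=\min_{w\in\Delta}\Big\{\Phi(w)+\frac1{2\delta}\big((|m-w|-\rho_n)^+\big)^2\Big\}.
\]
A minimizer $w$ is within $3\rho+C\sqrt\delta$ of $m$. Let $P$ be the gradient of the penalty with respect to $m$. Then $|P|\le P_0$ and $H^-_\alpha(w,P)\le0$. The penalty has a $C/\delta$-Lipschitz gradient in $(m,\rho_n)$, so
\[
N\big(W_{n+1}(m+\zeta_e/N)-W_n(m)\big)\le\ip P{\zeta_e}+3\rho|P|/\tau+O(1/\delta N).
\]
Take $\rho\le c_1\tau/4$, and use a rule attaining $H^-(m,P)$. By (\ref{eq:gain}), one slot multiplies the expectation of $e^{NW_n(M_n)}$ by at most $1+O(1/\delta N)$. At the start, $W_0(x)\le\Phi(y)$. At the end, $W_{\lfloor\tau N\rfloor}\ge\Phi-\eta/2$ if $\delta$ is small.

(ii) Multiply the speed on $[0,\tau]$ by $1-\sigma$, where $\sigma$ is small, and take $\rho\le\sigma^2\tau$. A position $m$ and velocity $v$ of $\gamma$ become $m'$ and $v'=(1-\sigma)v+\sigma w$, with $|m-m'|\le\rho$ and $|w|\le\sigma$. It suffices to show that $\Lambda(m',v')\le(1-\sigma)\Lambda_\alpha(m,v)$. This follows if, for all $P$,
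\begin{equation}\label{eq:merge}
H^+(m',P)\ge H^+_\alpha(m,P)-\sigma\big(H^+_\alpha(m,P)-\ip Pw\big).
\end{equation}
Single moves give $H^+_\alpha(m,P)\ge c|P|-C$. So there is $P_0$, independent of small $\sigma$, beyond which the last bracket is at least $1$. There (\ref{eq:merge}) holds because $H^+(m',P)\ge H^+_\alpha(m,P)-C\rho$. For $|P|\le P_0$ the bracket is $O(|P|)$, and (\ref{eq:merge}) follows from (\ref{eq:gain}) for small $\sigma$.
\end{proof}

\noindent{\bf Cells and a loop.}
Fix such a $\rho\le\kappa/100$. Discard an initial piece of the trajectory, so that all its coordinates are at least $2\kappa$. Cut $K$ into closed convex cells $Q_0,\dots,Q_n$, with nonempty interiors and diameters at most $\rho$. Using a generic grid, we may assume that at integer times the trajectory avoids the cell boundaries. Assign each lattice point of $K$ to one cell that contains it.

Given an integer horizon, go from time $0$ to the last integer time in the same cell, advance one unit, and repeat. This covers all but $n+1$ units of time by pieces that begin and end in the same cell. So some such piece $\Gamma$, of duration at least $1$, has mean gain at least $\bar R-\tau$. Call its cell $Q_0$. Put
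\[
h_{ij}=h(Q_i,Q_j),\qquad B_i=\min_{Q_i}B\ \ (i\ge1),\qquad h_\calI=\min_{i\in\calI,\,j\notin\calI}h_{ij},
\]
where $\calI$ ranges over the nonempty subsets of $\{1,\dots,n\}$ and $j$ may be $0$.

The policy proceeds in \emph{rounds}. Each round starts and ends in $K$, has expected duration at most $C$, and is played according to its starting point $x$ only. Let $\mathsf P(x,j)$ be the probability that it ends in cell $j$. We shall find $c_0>0$ such that, with $B_0=-c_0$, the following can be arranged for every $\eta>0$ and all large $N$.
\begin{description}
\item[(U)] $\mathsf P(x,j)\le e^{-N(h_{ij}-B_i-3\eta)}$ for all $i\ne j$ and all $x$ in cell $i$.
\item[(L)] For each $\calI$ there are $i\in\calI$ and $j\notin\calI$ such that $\mathsf P(x,j)\ge e^{-N(h_\calI-B_i+3\eta)}$ for all $x$ in cell $i$.
\end{description}

\noindent{\bf Retreats.}
Fix $x_0\in\Delta$, and let $y\in\Delta$. Suppose that the current profile either is sufficiently close to $y$, depending on $\eta$, or is within $3\rho$ of $y$ with all coordinates at least $\kappa/2$. A \emph{retreat based on $(x_0,y)$} is played as follows. In the second case, first apply Lemma~\ref{lem:spare}(i). Then, in both cases, apply Lemma~\ref{lem:def}(i) to $h(x_0,\cdot)$ until the profile is in $K$, and end the round.

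By Lemma~\ref{lem:basic}(ii), the expected duration is bounded, and the duration exceeds some fixed $T_0$ with probability at most $e^{-N\max B}$. Use the two lemmas with $\eta/4$ and horizon $T_0$. By Markov's inequality, the retreat ends in cell $j$ with probability at most
\begin{equation}\label{eq:retreat}
\exp\big(-N[h(x_0,Q_j)-h(x_0,y)-\eta]\big).
\end{equation}
Only finitely many points $x_0$ will be used.

\medskip\noindent{\bf Rounds from cell $0$.}
Lemma~\ref{lem:spare}(ii) turns $\Gamma$ into a path of zero cost that starts at $x$. Apply its control, averaged over slots. After the initial part we take the control that reproduces that of $\Gamma$. Choose $\rho_0<\rho$ smaller than the distance from the endpoint of $\Gamma$ to the boundary of $Q_0$. If the profile stays within $\rho_0$ of the path, the round ends when the path does, and it ends in cell $0$.

By the inequalities of Azuma and Gronwall, the profile leaves this tube with probability at most $e^{-Nc_0}$. The constant $c_0>0$ depends on neither $x$ nor $\eta$. At the exit, the profile is within $3\rho$ of a point $y$ of $\Gamma$, and we retreat based on $(\Gamma(0),y)$. Since $B$ vanishes on $\Gamma$, we have $h(\Gamma(0),y)=0$. So (\ref{eq:retreat}) gives (U) for $i=0$. By the law of large numbers, the expected gain of this round, divided by its expected number of slots, is at least $\bar R-C\tau-o(1)$, uniformly in $x$. Here $C$ depends only on $\max|g|$.

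\medskip\noindent{\bf Rounds from the other cells.}
For each $\calI$, apply the return property to $F=\bigcup_{i\in\calI}Q_i$ and $F'=\bigcup_{j\notin\calI}Q_j$. It gives a climb $\gamma:[0,T]\to\Delta$ of the $\alpha$-model, of level $\lambda=h_\calI+\eta$, from some $Q_i$ with $i\in\calI$ to some $Q_j$ with $j\notin\calI$. Put
\[
a(t)=\lambda-\cost_\alpha(\gamma|_{[t,T]}).
\]
This function is nondecreasing and at least $B(\gamma(t))$. Hence
\begin{equation}\label{eq:a}
a(0)\ge B_i,\qquad a(t)\ge h(\gamma(0),\gamma(t)).
\end{equation}

From a point $x$ of cell $i$, attempt this climb with probability $2^{-n}e^{-N(a(0)-B_i)}$. These probabilities sum to less than $1$ over all $\calI$. If no climb is attempted, retreat based on $(x_i,x_i)$, where $x_i$ minimizes $B$ on $Q_i$. By (\ref{eq:retreat}), this ends in cell $j'$ with probability at most $e^{-N(h_{ij'}-B_i-\eta)}$.

We now describe an attempt. By compactness, it suffices to construct it along an arbitrary convergent sequence of starting points. Let $\tilde\gamma$ be the path of Lemma~\ref{lem:spare}(ii) that starts at their limit. Take a subdivision $0=t_0<\dots<t_D=T$, whose mesh is small depending on $\eta$ and $\rho$. Choose lattice points $z_l\to\tilde\gamma(t_l)$, with $z_0=x$ and $z_D$ in the interior of $Q_j$.

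Leg $l$ tries to go from $z_l$ to $z_{l+1}$ within time $3(t_{l+1}-t_l)$. By Lemmas~\ref{lem:basic}(iv) and \ref{lem:spare}(ii), it can succeed with probability at least
\[
\exp\big(-N[a(t_{l+1})-a(t_l)+\eta/D]\big).
\]
By declaring some successes to be failures at random, we make the probability exactly this number. If all legs succeed, the round ends in cell $j$. The overall probability of this outcome is $2^{-n}e^{-N(\lambda-B_i+\eta)}$, which proves (L). It is also at most $e^{-N(h_{ij}-B_i)}$, by (\ref{eq:a}).

If leg $l$ fails, retreat based on $(\gamma(0),\gamma(t_l))$. This is allowed because the profile is close to $\tilde\gamma(t_l)$. That point equals $\gamma(t_l)$ if $t_l\ge\tau$. Otherwise it is within $\rho$ of $\gamma(t_l)$, and its coordinates exceed $3\kappa/4$. Leg $l$ is started with overall probability at most $e^{-N(a(t_l)-B_i)}$. By (\ref{eq:retreat}) and (\ref{eq:a}), it fails and leads to cell $j'$ with overall probability at most
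\[
e^{-N(a(t_l)-B_i)}\,e^{-N(h_{ij'}-a(t_l)-\eta)}=e^{-N(h_{ij'}-B_i-\eta)}.
\]
The number of climbs and legs does not depend on $N$. Summing over them proves (U).

\medskip\noindent{\bf Balance.}
The starting points of the rounds form a finite Markov chain. Take an invariant law, let $\pi_i$ be the mass of cell $i$, and put $b_i=\pi_ie^{NB_i}$. The flows out of $\calI$ and into $\calI$ are equal. Since $h$ is symmetric, (L) and (U) give
\[
\min_{i\in\calI}b_i\le(n+1)^2e^{6N\eta}\max_{j\notin\calI}b_j .
\]
Start with $\calI=\{1,\dots,n\}$ and remove a minimizing index repeatedly. This gives $b_i\le Ce^{6nN\eta}b_0$, and therefore
\[
\pi_i\le Ce^{-N(c_0-6n\eta)}\qquad(i\ge1).
\]
Both $n$ and $c_0$ were fixed before $\eta$, so we may take $\eta<c_0/(6n)$. Then $\pi_0\to1$.

Sum the optimality inequality of the decision process over one round, started from this invariant law. The bias terms cancel. So $R^N$ is at least the expected gain of a round divided by its expected number of slots. Expected durations are bounded, so the rounds from cells $i\ge1$ are negligible. Hence $\liminf R^N\ge\bar R-C\tau$. Let $\tau\to0$ and take the supremum over sustainable trajectories. Every step above used one common rule in each slot. \qed

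\subsection*{Proof of Theorem \ref{thm:limit}}

(a) For $\beta<\alpha$, the $\beta$-model is the $(\beta/\alpha)$-model of the $\alpha$-model. Theorem~\ref{thm:bounds} gives
\[
R^*_\beta\le\liminf_NR^N_\alpha\le\limsup_NR^N_\alpha\le R^*_\alpha .
\]
So $R^*_\alpha$ is nondecreasing in $\alpha$, and $R^N_\alpha\to R^*_\alpha$ wherever it is continuous from the left.

(b) Almost every kernel is positive, and so satisfies H1. We check H2. Let $D=\sum_s(|\calA_s|-1)$ be the dimension of $\calU$, and take affinely independent rules $u_0,\dots,u_D$. With $\psi(u)=\sum_ep_e(m,u)e^{\ip P{\zeta_e}}$, consider the smooth map
\[
(L,m,P)\longmapsto\big(\psi(u_i)-\psi(u_0)\big)_{1\le i\le D},
\]
for positive $L$, interior $m$ and $P\ne0$. For each $s$ choose $s'$ with $P_{s'}\ne P_s$. In the group whose members are all in state $s$, shift probability $t_a$ from the event that nobody moves to the event that the first player moves to $s'$, where $a$ is that player's action. This adds
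\[
m_s^k\,(e^{P_{s'}-P_s}-1)\sum_at_au(a|s)
\]
to $\psi(u)$. Such changes span all affine functions of $u$, so the map is a submersion. Its zero set has codimension $D$, which exceeds the dimension $2(|\calS|-1)$ of $(m,P)$. Hence the projection of the zero set to the space of kernels is null. The same argument applies to $\ip Pf$. So H2 holds almost everywhere.

Write $X=(L,g)$, $\bar X=(\bar L,\bar g)$ and $X_t=\bar X+t(X-\bar X)$. The map $X\mapsto\bar X$ is an affine projection. If $X$ has a positive kernel and satisfies H2, the same is true of $X_t$ for $t$ in an open interval containing $(0,1]$. The function $\ell(X)=\liminf_NR^N(X)$ is Borel, and $\ell(X_t)$ is nondecreasing in $t$ by Theorem~\ref{thm:bounds}. So the Borel set
\[
\{X:\ \ell(X)<\liminf_{j\to\infty}\ell(X_{1+1/j})\}
\]
meets each such ray in a countable set. By Fubini's theorem, with polar coordinates in the fibers of the projection, it is null.

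Let $X$ lie outside these null sets. Any $\kappa$ that is admissible for $X$ is admissible for $X_t$ when $t>1$ is close to $1$. Moreover, $X$ is the $(1/t)$-model of $X_t$. Theorem~\ref{thm:bounds} gives
\[
\limsup_NR^N(X)\le R^*(X)\le\ell(X_t).
\]
The right side tends to $\ell(X)=\liminf_NR^N(X)$ as $t\downarrow1$. \qed

\end{document}
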